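# The Price of Adaptation for Context Trees with Renewal Symbols

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors designed for renewal processes attain the minimax Kullback–Leibler (KL) rate in polynomial time. Context-tree weighting, which is not told the model, loses a logarithmic factor on the same class. We determine how much must be lost when the model may be any finite or infinite context tree. Fix a finite alphabet with at least two ordinary letters and at least two renewal symbols, meaning symbols that no context looks past. At each horizon $n$, one probability assignment has worst-case expected redundancy within a factor $O(\log n/\log\log n)$ of minimax for every tree at once. No assignment achieves a smaller order. With a third renewal symbol, the same order is the exact price of adaptation for fixed-time prediction of stationary sources. We do not know an efficient implementation of the optimal assignment. Under the same alphabet conditions, however, a deterministic polynomial-time predictor is within $O(\log n)$ of minimax for every tree. No growth, mixing, or positivity condition is imposed. The redundancy lower bound needs no renewal symbols and holds for ordinary binary trees.

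## 1 Introduction

A renewal process is a tree source whose context tree is one infinite comb. Markov chains, Markov renewal processes, and uncountably many other classes arise from other trees, and each class has its own minimax rate. We ask whether a predictor must know the tree in order to attain that rate.

For a fixed finite tree it need not: learning the tree adds only a lower-order term to the redundancy [16, 17, 18]. Infinite trees behave differently. The renewal class has redundancy $\Theta(\sqrt n)$ [6] and fixed-time risk $\Theta(n^{-1/2})$ [11]. The algorithms of [1, 3] attain these rates in polynomial time, but they are built around multisets of gaps and apply to that class alone. Context-tree weighting needs no model and has pointwise redundancy $\Theta(\sqrt n\log n)$ there [9]. This leaves open whether a better model-free method could be rate-optimal on every tree.

**Contributions.** We show that no such method exists, and we find the order of the unavoidable loss for alphabets with renewal symbols.

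- For every large $n$ there is a family of binary trees, each of minimax redundancy $O(\sqrt n\log\log n)$, on which every assignment has worst-case redundancy $\Omega(\sqrt n\log n)$.

- If the alphabet has two renewal symbols, this is the worst possible ratio. One assignment is within $O(\log n/\log\log n)$ of the minimax expected redundancy of every tree.

- Under the same condition, a deterministic polynomial-time sequential predictor is within $O(\log n)$ of minimax for every tree.

- With three renewal symbols, these bounds on the ratio also hold for the fixed-time stationary risk studied in [1, 11].

The upper bounds must compare one code with minimax values for which no formula is available. Our main tool is a structural statement that uses only the capacity of the class. A sample from any tree source can be cut into few segments so that few contexts remain in use, and either count can be made smaller at the expense of the other.

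Section 2 gives the model and the main theorems. Section 3 describes the cuttings and both constructions. Section 4 states their guarantees and the hard family, and Section 5 discusses earlier work and limitations. Complete proofs follow the references.

## 2 Model, risk criteria, and main result

We first define tree sources and the two risks, and then state the results.

The alphabet is a fixed finite disjoint union $\mathcal A=\mathcal B\cup\mathcal S$ of size $A$. The *ordinary letters* $\mathcal B$ include $0$ and $1$. The elements of $\mathcal S$ are *renewal symbols*, such as end-of-record and end-of-file marks. Logarithms are natural, constants depend only on $A$, and $n$ is large in terms of $A$. Write $[n]=\{1,\dots,n\}$ and $x_i^j=(x_i,\dots,x_j)$, with $x^j=x_1^j$.

A *tree* is a nonempty set $T\subseteq\mathcal B^*$, finite or infinite, that is closed under taking suffixes. Its elements are the internal nodes. Let $\triangleright\notin\mathcal A$ be a start marker. For $y\in\mathcal A^*$, the *context* $\operatorname{ctx}(y)$ is the shortest suffix of $\triangleright y$ outside $T$. If a context $s$ is a suffix of $\triangleright y$, then $\operatorname{ctx}(y)=s$. The class $\mathcal P(T)$ consists of the laws

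$$P(x^n)=\prod_{t=1}^n\theta_{\operatorname{ctx}(x^{t-1})}(x_t),$$

where each $\theta_s$ is an arbitrary distribution on $\mathcal A$. A source need not emit any renewal symbol. For example, the class of the comb $\{0^j:j\ge0\}$ contains all binary renewal processes.

Contexts beginning with $\triangleright$ allow arbitrary initial conditions. In particular, the conditional law of the future given any prefix again belongs to $\mathcal P(T)$.

For an assignment $Q$ on $\mathcal A^n$, the worst-case cumulative KL risk, or redundancy, and its minimax value are

$$\mathcal C_n(Q,T)=\sup_{P\in\mathcal P(T)}D(P^n\|Q),\qquad \mathfrak C_n(T)=\inf_Q\mathcal C_n(Q,T).$$

Let $\mathcal P^{\rm st}(T)$ be the class of two-sided stationary processes with the following property: for each context $s\in\mathcal A^*$, the next-symbol law given the whole past equals a fixed $\theta_s$ whenever the past ends in $s$. The fixed-time risk of a predictor $q$ and its minimax value are

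$$\mathcal R_n(q,T)=\sup_{P\in\mathcal P^{\rm st}(T)}\mathbb E\,D\big(P(X_{n+1}\in\cdot\mid X^n)\,\big\|\,q(\cdot\mid X^n)\big),\qquad \mathfrak R_n(T)=\inf_q\mathcal R_n(q,T).$$

**Question 2.1.** How closely can one procedure approach $\mathfrak C_n(T)$, or $\mathfrak R_n(T)$, for all $T$ simultaneously?

Put $\ell_n=\log n/\log\log n$.

**Theorem 2.2 (Price of adaptation).** *If $|\mathcal S|\ge2$, then*

$$\inf_Q\ \sup_T\ \frac{\mathcal C_n(Q,T)}{\mathfrak C_n(T)}=\Theta(\ell_n).\tag{2.1}$$

*If $|\mathcal S|\ge3$, then*

$$\inf_q\ \sup_T\ \frac{\mathcal R_n(q,T)}{\mathfrak R_n(T)}=\Theta(\ell_n).\tag{2.2}$$

*Under the respective conditions on $\mathcal S$, both suprema are $O(\log n)$ for deterministic predictors that are given $n$ and output exact rational probabilities in $\operatorname{poly}(n)$ bit operations.*

The lower bound in (2.1) holds in a stronger form.

**Theorem 2.3 (No assignment is rate-optimal for all trees).** *Let $\mathcal S$ be arbitrary, possibly empty. For every assignment $Q$ on $\mathcal A^n$ there is a tree $T\subseteq\{0,1\}^*$ with*

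$$\mathfrak C_n(T)=O(\sqrt n\log\log n),\qquad \mathcal C_n(Q,T)=\Omega(\sqrt n\log n).\tag{2.3}$$

*For every sequence of assignments $(Q_n)$, a single infinite tree satisfies (2.3) for infinitely many $n$.*

**Proof architecture.** Inserting renewals at chosen contexts sends a message through a source that stays in the class. A fixed-point argument sets the insertion rates, and the capacity of the class then limits both the number of insertions and the number of contexts that survive them. The optimal assignment encodes the resulting segments in random order. The efficient predictor combines context rules with copying rules. For the lower bound, a long gap reveals a secret function of the preceding short gaps.

## 3 Cuttings and the two constructions

This section introduces the structural tool and the two procedures. Neither procedure uses $T$.

Fix distinct $\flat,\sharp\in\mathcal S$. Let $\mathcal P^\circ(T)$ consist of the sources in $\mathcal P(T)$ that emit only symbols of $\mathcal B\cup\{\flat,\sharp\}$. Define its capacity

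$$\Gamma=\Gamma_n(T)=\sup I(\xi;X^n),$$

where $\xi$ is a random index with finitely many values and $X\sim P_\xi\in\mathcal P^\circ(T)$. Then

$$c\log n\le\Gamma_n(T)\le\mathfrak C_n(T).\tag{3.1}$$

The first inequality holds because the class contains the Bernoulli sources [4]. The second follows from $I(\xi;X^n)\le\mathbb E\,D(P_\xi^n\|Q)$.

Let $X\sim P\in\mathcal P(T)$. A *cutting* is a random set $\mathsf C\subseteq[n]$ containing $1$, such that membership of $t$ is determined by $X^{t-1}$ and by coins independent of $X$. Each cut starts a *segment*. If $a$ is the last cut with $a\le t$, then position $t$ has

$$\text{history}\quad h_t=\triangleright X_a^{t-1},\qquad\text{cell}\quad\operatorname{ctx}(X_a^{t-1}).$$

A cell is *truncated* if it begins with $\triangleright$, that is, if $X_a^{t-1}\in T$. Otherwise it is *intact* and equals the true context $\operatorname{ctx}(X^{t-1})$. Let $K$ be the number of cuts and $M$ the number of distinct cells.

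**Proposition 3.1 (Cutting trade-off).** *Let $|\mathcal S|\ge2$, let $T$ be any tree, and let $P\in\mathcal P(T)$.*

*(i) For every $\Lambda\ge2$ and every cutting $\mathsf F$, there is a cutting $\mathsf C\supseteq\mathsf F$ with*

$$\mathbb EK\le2\,\mathbb E|\mathsf F|+O(\Gamma/\log\Lambda),\qquad \mathbb EM=O(\Lambda\Gamma).$$

*(ii) For every integer $8\le\Lambda\le n$, there is a cutting with*

$$\mathbb EK=O(\Lambda^3\Gamma\log n),\qquad \mathbb EM=O(\Gamma/\log\Lambda).$$

A direct code pays $O(\log n)$ for each cut and each cell, which gives $O(\Gamma\log n)$. To do better we use (i) to reduce the number of cuts, and we must then describe most cells in only $O(\log\log n)$ nats each. The next construction does this by leaving their lengths unspecified.

**The shuffled assignment.** Let $\operatorname{lcs}$ denote the length of the longest common suffix. The following program reads self-delimiting side information from a tape of fair bits and generates a word of length $n$.

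1. Read a partition of $[n]$ into segments, an order of the segments, and a binary *answer string*. Fill the segments in that order, each from left to right.

2. Sort positions into groups as they are processed. A group stores the history $h^*$ of its first member, a distribution on $\mathcal A$, and optionally a *declared length*. The *score* of a position $t$ for the group is $\operatorname{lcs}(h_t,h^*)$.

3. At position $t$, find the first processed position $t'$ that maximizes $\operatorname{lcs}(h_t,h_{t'})$, and consider its group. If the group has a declared length, $t$ joins exactly when its score is at least that length. If it has none, $t$ joins when its score is at least that of some member, and otherwise the next answer bit decides whether it joins.

4. A position that joins no group, including the first position processed, opens a new group. Its distribution and optional length are read from the tape.

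5. Draw $x_t$ from the distribution of its group.

A run that fails to produce a word is assigned the output $0^n$. Let $Q_n^*$ be the equal mixture of the output law and the uniform law.

**The polynomial-time predictor.** Let $\mathcal G$ be the set of distributions whose entries are positive multiples of $1/(An)$. Round a distribution $p$ by giving each $a$ the mass $(\lfloor A(n-1)p(a)\rfloor+1)/(An)$ and giving any remainder to $0$. The result $\langle p\rangle\in\mathcal G$ satisfies

$$\langle p\rangle(a)\ge\max\{(1-1/n)p(a),\ 1/(An)\}.\tag{3.2}$$

We use two kinds of specialists, in the sense of [7].

- A *context specialist* is indexed by $1\le k\le t_0\le n$ and $\vartheta\in\mathcal G$. Let $s$ be the last $k$ symbols of $\triangleright x^{t_0-1}$. It is awake at the times $t\ge t_0$ at which $\triangleright x^{t-1}$ ends in $s$, and it predicts $\vartheta$.

- A *copy specialist* is indexed by $1\le d<a\le b\le n$. It is awake for $a\le t\le b$ and predicts $x_{t-d}$ with certainty.

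All weights start at one. At time $t$, output $\pi_t=\langle\bar p_t\rangle$, where $\bar p_t$ is the weighted average of the predictions $p_{i,t}$ of the awake specialists. Then multiply each awake weight by $p_{i,t}(x_t)/\pi_t(x_t)$. Put $Q_n^{\rm sp}(x^n)=\prod_t\pi_t(x_t)$.

## 4 Statistical guarantees

We now state the bounds for the two constructions, describe the hard trees, and pass to fixed-time risk.

If $|\mathcal S|\ge2$, then for every tree $T$,

$$\mathcal C_n(Q_n^*,T)=O(\ell_n\Gamma_n(T)),\qquad \mathcal C_n(Q_n^{\rm sp},T)=O(\Gamma_n(T)\log n).\tag{4.1}$$

Appendix B proves the first bound. It uses both parts of Proposition 3.1. Part (ii) isolates the few cells that receive a full description. Part (i) supplies the segments, and their random order keeps the answer string short. Appendix C proves the second bound.

For the lower bound, let $L=2^h$ be the largest power of two with $L\le\sqrt n$. For $u\in\{1,2\}^h$, let

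$$U(u)=1\,0^{u_1-1}1\cdots0^{u_h-1}1$$

be the word with successive gaps $u_1,\dots,u_h$. For a bijection $\sigma:\{L+1,\dots,2L\}\to\{1,2\}^h$, set

$$T_\sigma=\{0^j:j\ge0\}\ \cup\ \{\text{suffixes of }U(\sigma(j))0^j:\ L<j\le2L\}.\tag{4.2}$$

This is the renewal comb with $L$ short paths attached. A code that knows $\sigma$ has only to select $O(L)$ relevant contexts among the $O(Lh)$ new ones, at cost $O(L\log h)$. A code that does not know $\sigma$ must learn $\Omega(L)$ of its values, at cost $\Omega(Lh)$. Appendix D gives the proof.

Finally, a full-support assignment $Q$ on $\mathcal A^{n+1}$ defines the suffix average

$$q_Q(\cdot\mid x^n)=\frac1{n+1}\sum_{t=0}^nQ\big(X_{t+1}\in\cdot\mid X^t=x_{n-t+1}^n\big).\tag{4.3}$$

Appendix E shows that $\mathcal R_n(q_Q,T)\le\mathcal C_{n+1}(Q,T)/(n+1)$. It also shows that $\mathfrak R_n(T)=\Omega(\Gamma_n(T)/n)$ when there is a third renewal symbol. These two facts transfer (4.1) to fixed-time prediction.

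## 5 Related work, scope, and limitations

Here we compare the results with earlier guarantees, identify the borrowed tools, and say what remains open.

### 5.1 Tree sources, renewal coding, and adaptation

Universal coding of tree sources begins with Rissanen [15], and simultaneous optimality over a list of models with Ryabko [16]. The algorithms of Weinberger, Rissanen, and Feder [17] and of Willems, Shtarkov, and Tjalkens [18] are asymptotically optimal for each fixed finite tree. Their bounds charge for every leaf and do not compare the code with the minimax risk of an infinite tree. Ziv and Merhav [20] let the number of contexts grow with the horizon and ask when the per-symbol excess loss vanishes.

Csiszár and Shields [6] found the redundancy rates of renewal and Markov renewal processes. The closest earlier adaptivity result is Garivier's analysis of context-tree weighting on those classes [9]. Oliveira [14] obtains adaptivity up to logarithms for estimating transition probabilities, including renewal processes under a moment condition. The papers [1, 3] remove the logarithm for the known comb. To our knowledge, no earlier result bounds the ratio to minimax uniformly over trees of arbitrary shape, or shows that this ratio must diverge.

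Unavoidable costs of adaptation are familiar in nonparametric estimation since Lepskii [12]. Related questions for memoryless sources on countable alphabets are studied in [2]. Gallo [8] studies unbounded context trees with visible regenerations.

Several of our tools are borrowed. The suffix average and the lazy-state reduction in Appendix E are due to Han, Jana, and Wu [10] and Han, Jiang, and Wu [11]. The weight update, and the use of contexts as specialists, come from Freund et al. [7]. Copy rules come from Ziv and Lempel [19]. Longest-match contexts and path-compressed trees appear in [5, 13]. Counting records in a random order is a standard device. The new steps are the cutting trade-off, its use to describe cells cheaply, and the family (4.2).

### 5.2 Scope and limitations

The upper bounds use renewal symbols to build comparison sources inside the class. They apply to data that contain no such symbols, but the benchmark is then still the minimax risk over the full alphabet, which may be larger than the minimax risk over $\mathcal B$ alone. We have not proved the upper bounds with fewer renewal symbols than stated.

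The polynomial-time guarantee is weaker than the optimal one by a factor $\log\log n$. Whether this gap can be closed is open. The exponent of the running time depends on the alphabet size, and we make no claim of practical efficiency.

Theorem 2.2 concerns expected KL loss at a known horizon. It makes no claim about pointwise regret. It also describes the worst case over trees, so smaller families may admit adaptation at a constant factor.

## References

[1] *Rate-Optimal Polynomial-Time Prediction of Stationary Renewal Processes.* Manuscript produced by the automated research pipeline of C. Liu and H. Li.

[2] S. Boucheron, E. Gassiat, and M. I. Ohannessian. About adaptive coding on countable alphabets: Max-stable envelope classes. *IEEE Trans. Inf. Theory*, 61, 2015.

[3] X. Chen and Y. Ma. Polynomial-time minimax prediction for stationary renewal processes. arXiv:2611.01430, 2026.

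[4] B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference*, 41, 1994.

[5] J. G. Cleary and W. J. Teahan. Unbounded length contexts for PPM. *Computer Journal*, 40, 1997.

[6] I. Csiszár and P. C. Shields. Redundancy rates for renewal and other processes. *IEEE Trans. Inf. Theory*, 42, 1996.

[7] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[8] S. Gallo. Chains with unbounded variable length memory: Perfect simulation and a visible regeneration scheme. *Adv. Appl. Probab.*, 43, 2011.

[9] A. Garivier. Redundancy of the context-tree weighting method on renewal and Markov renewal processes. *IEEE Trans. Inf. Theory*, 52, 2006.

[10] Y. Han, S. Jana, and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *IEEE Trans. Inf. Theory*, 69, 2023.

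[11] Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*, 2024.

[12] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1990.

[13] A. Martín, G. Seroussi, and M. J. Weinberger. Linear time universal coding and time reversal of tree sources via FSM closure. *IEEE Trans. Inf. Theory*, 50, 2004.

[14] R. I. Oliveira. Stochastic processes with random contexts: A characterization and adaptive estimators for the transition probabilities. *IEEE Trans. Inf. Theory*, 61, 2015.

[15] J. Rissanen. A universal data compression system. *IEEE Trans. Inf. Theory*, 29, 1983.

[16] B. Ya. Ryabko. Twice-universal coding. *Probl. Inf. Transm.*, 20, 1984.

[17] M. J. Weinberger, J. Rissanen, and M. Feder. A universal finite memory source. *IEEE Trans. Inf. Theory*, 41, 1995.

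[18] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Trans. Inf. Theory*, 41, 1995.

[19] J. Ziv and A. Lempel. A universal algorithm for sequential data compression. *IEEE Trans. Inf. Theory*, 23, 1977.

[20] J. Ziv and N. Merhav. On context-tree prediction of individual sequences. *IEEE Trans. Inf. Theory*, 53, 2007.

## A The cutting trade-off

This appendix proves Proposition 3.1. We build a family of cuttings, turn each into a source in $\mathcal P^\circ(T)$, and apply the capacity bound.

### A.1 Cuttings with prescribed rates

For $w\in\mathcal B^*$, define $\operatorname{key}(w)=\operatorname{ctx}(w)$. Thus the key is $\triangleright w$ if $w\in T$, and otherwise it is the shortest suffix of $w$ outside $T$. Let $\mathcal K$ be the finite set of keys of nonempty words of length at most $n$.

Fix a cutting $\mathsf F$ and put $\rho=\mathbb E|\mathsf F|/n\in(0,1]$. Given $\varepsilon\in[0,1]^{\mathcal K}$, with $\varepsilon_s=0$ outside $\mathcal K$, we split $X$ into *pieces*. A finished piece is a word in $\mathcal B^*$ followed by $\flat$ or $\sharp$. At time $t$, let $w$ be the current unfinished piece.

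1. If $t\in\mathsf F$, place a cut at $t$. If $w$ is nonempty, detach it and start a new piece.

2. If $t\notin\mathsf F$ and $w$ is nonempty, hold a *trial* at $s=\operatorname{key}(w)$. With probability $\varepsilon_s$, finish the piece with $\sharp$. Failing that, finish it with $\flat$ with probability $\rho$. If the piece is finished in either way, place a cut at $t$ and start a new piece.

3. If $X_t\in\mathcal B$, append it to the current piece. If $X_t\in\mathcal S$, finish the current piece with $\flat$, without placing a cut.

A nonempty piece left after time $n$ is also detached. Each detached piece is completed separately. For this we alternate trials and step 3, using an independent continuation of the source from the past at which the piece was detached. These completions place no cuts.

The result is a cutting $\mathsf C\supseteq\mathsf F$. At most $|\mathsf F|$ pieces are detached, and each receives at most $1/\rho$ further symbols in expectation. Hence there are at most $n$ pieces, their expected total length is at most $3n$, and the expected number of trials is at most $2n$.

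Let $\lambda_s(\varepsilon)$ be the expected number of trials at $s$, including those in completions. It is continuous in $\varepsilon$, because it is a series of polynomials with a geometric tail that is uniform in $\varepsilon$.

Given a *message* $m\in[0,\infty)^{\mathcal K}$, Brouwer's theorem provides $\varepsilon$ such that

$$\varepsilon_s=0\ \text{ if }m_s=0,\qquad \varepsilon_s=\frac{m_s}{\max\{m_s,\lambda_s(\varepsilon)\}}\ \text{ if }m_s>0.$$

Fix one solution for each $m$. The expected number of pieces finished by $\sharp$ at $s$ is $\nu_s=\varepsilon_s\lambda_s$, and

$$\nu_s\le m_s,\qquad \varepsilon_s<1\ \Longrightarrow\ \nu_s=m_s.\tag{A.1}$$

We will draw $m$ from a finitely supported product law, independently of $(X,\mathsf F)$, and include it among the coins of the cutting. Counting the three kinds of cuts gives

$$\mathbb EK\le2\,\mathbb E|\mathsf F|+\mathbb E\sum_s\nu_s.\tag{A.2}$$

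### A.2 An experiment inside the class

For fixed $m$, let $\Pi_m(y)$ be the expected number of finished pieces equal to $y$. Its total mass $|\Pi_m|$ lies in $[1,n]$. Let $P_m'$ be the law of an infinite concatenation of independent pieces with distribution $\Pi_m/|\Pi_m|$.

**Lemma A.1.** *The law $P'_m$ belongs to $\mathcal P^\circ(T)$.*

*Proof.* Suppose a piece has just become $w\notin T$, and put $s=\operatorname{key}(w)$. Since $w$ is a suffix of the past that generates the piece, the true context is $s$. Whether or not the piece is detached, its next symbol is $\sharp$ with probability $\varepsilon_s$. It is $b\in\mathcal B$ with probability $(1-\varepsilon_s)(1-\rho)\theta_s(b)$, and otherwise it is $\flat$.

Summing over pieces shows that the same formula gives the next-symbol law of $\Pi_m$ after the prefix $w$. That law depends only on $s$, as required.

If instead $w\in T$, the contexts $\triangleright w$, $\flat w$, and $\sharp w$ each determine $w$. We assign them the next-symbol law of $\Pi_m$ after $w$. ∎

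Given $m$, draw a stream from $P_m'$ and an independent Poisson variable $N$ of mean $|\Pi_m|$. Let $\mathsf D$ be the first $N$ pieces of the stream. These form a Poisson process with intensity $\Pi_m$.

**Lemma A.2.** *The information $J:=I(m;\mathsf D)$ is $O(\Gamma)$.*

*Proof.* The total length $\tau$ of $\mathsf D$ has mean at most $3n$. Let $B_j$ be the $j$th block of $n$ symbols of the stream if $\tau>(j-1)n$, and a blank otherwise. Whether $B_j$ is blank is determined by $N$ and the earlier blocks.

Conditionally on those variables, a nonblank block is drawn from a member of $\mathcal P^\circ(T)$ indexed by $m$. Its conditional information about $m$ is therefore at most $\Gamma$. The chain rule gives

$$J\le H(N)+\Gamma\sum_{j\ge1}\mathbb P(\tau>(j-1)n)\le\log(e(n+1))+4\Gamma,$$

where the entropy bound uses $\mathbb EN\le n$. Now apply (3.1). ∎

We extract two statistics from $\mathsf D$. First, let $Y_s$ count the pieces finished by $\sharp$ at key $s$, and put $O=\{s:Y_s\ge1\}$. Given $m$, the variable $Y_s$ is Poisson with mean $\nu_s$. Since $1-e^{-z}\ge\frac12\min\{1,z\}$,

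$$\mathbb E|O|\ge\tfrac12\,\mathbb E\sum_s\min\{1,\nu_s\}.\tag{A.3}$$

Second, say that a piece *passes* $s\in\mathcal K$ if one of its prefixes has key $s$ and is followed by a symbol other than $\sharp$. Let $V$ be the set of keys passed by pieces of $\mathsf D$. Almost surely $s\in V$ implies $\varepsilon_s<1$, and hence $\nu_s=m_s$.

The set $V$ controls the number of cells. Let $z$ be the $\Pi_m$-mass of the pieces that pass $s$. Given $m$, some piece of the original construction passes $s$ with probability at most $\min\{1,z\}$, while $s\in V$ with probability $1-e^{-z}$.

Now consider step 3 at time $t$, with current piece $w$. Either $w$ is empty or the piece passes $\operatorname{key}(w)$. The cell of $t$ is $\operatorname{key}(w)$ if $w\notin T$. If $w\in T$, it is $aw$ for some $a\in\mathcal S\cup\{\triangleright\}$. Each key thus accounts for at most $A$ cells, and

$$\mathbb EM\le A\,(1+2\,\mathbb E|V|).\tag{A.4}$$

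### A.3 Proof of Proposition 3.1

We use the Donsker–Varadhan inequality in the following form. Let $m'$ be an independent copy of $m$. If $f$ takes values in $[-\infty,\infty)$ and $\mathbb E\,e^{f(m',d)}\le1$ for every $d$, then

$$\mathbb Ef(m,\mathsf D)\le J.\tag{A.5}$$

Suppose the coordinates of $m$ are iid with $\mathbb P(m_s>0)=p$. Take $f=|O|\log(1/p)$ when $m_s>0$ for all $s\in O$, and $f=-\infty$ otherwise. Under the joint law the first case holds almost surely, so

$$\mathbb E|O|\,\log(1/p)\le J.\tag{A.6}$$

*Part (i).* Let the $m_s$ be iid Bernoulli$(1/\Lambda)$. Then $\nu_s\le1$, so (A.3) and (A.6) give

$$\mathbb E\sum_s\nu_s\le2J/\log\Lambda.$$

Together with (A.2), this bounds $\mathbb EK$.

Next take $f=\sum_{s\in V}\big(\frac1{2\Lambda}-m_s\big)$. This is admissible in (A.5), because

$$e^{1/(2\Lambda)}\big(1-(1-e^{-1})/\Lambda\big)\le1.$$

Since $m_s=\nu_s$ on $V$, we obtain

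$$\mathbb E|V|\le2\Lambda\Big(J+\mathbb E\sum_s\nu_s\Big)\le8\Lambda J.$$

Then (A.4) bounds $\mathbb EM$.

*Part (ii).* Take $\mathsf F=\{1\}$ and $\Delta=8\Lambda\log n$. Let the $m_s$ be iid uniform on $\{0,\Delta,\dots,(\Lambda-1)\Delta\}$. By (A.6), $\mathbb E|O|\le\Lambda J$. Since $\nu_s\le\Lambda\Delta$, inequality (A.3) gives

$$\mathbb E\sum_s\nu_s\le2\Lambda^2\Delta J,$$

which bounds $\mathbb EK$.

Let $\widehat m_s$ be a multiple of $\Delta$ nearest to $Y_s$. An error $\widehat m_s\ne m_s$ at some $s\in V$ requires $m_s>0$ and $\varepsilon_s<1$. These conditions imply $\lambda_s>1$, so at most $2n$ keys satisfy them. For each such key, the Poisson tail bound gives

$$\mathbb P\big(|Y_s-m_s|\ge\Delta/2\mid m\big)\le2\exp\Big(-\frac{(\Delta/2)^2}{2(m_s+\Delta/2)}\Big)\le\frac2n.$$

The expected number of errors in $V$ is therefore at most $4$.

Take $f=\sum_{s\in V}(\mathbf 1\{\widehat m_s=m_s\}\log\Lambda-1)$. Under $m'$, each factor of $e^f$ has mean at most $2/e$, so (A.5) applies and yields

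$$(\log\Lambda-1)\,\mathbb E|V|\le J+4\log\Lambda.$$

The bound on $\mathbb EM$ follows from (A.4), (3.1), and $8\le\Lambda\le n$. ∎

## B Redundancy of the shuffled assignment

This appendix proves the first bound in (4.1). Description lengths are measured in nats. We repeatedly use

$$\log(2+z)\le\log(2B)+z/B\qquad(z\ge0,\ B\ge1).\tag{B.1}$$

### B.1 Parameters and truncated cells

A list of $N$ symbols with counts $(N_a)$ has *empirical cost* $\mathcal E=\sum_aN_a\log(N/N_a)$. This is the least log loss that any fixed distribution attains on it.

**Lemma B.1 (Parameter description).** *Suppose $1\le N\le n$ and exactly $r$ symbols of the list differ from a given symbol $a_0$. A distribution with log loss at most $\mathcal E+1$ has a self-delimiting description of length $O(\log(2+r)+\log\log n)$.*

*Proof.* Describe $a_0$, the counts $N_a$ for $a\ne a_0$, and the least $j\ge0$ with

$$\widetilde N:=\big(1+\tfrac1{r+1}\big)^j\ge N.$$

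We have $j\le1+(r+2)\log n$, so standard integer codes give the stated length. Assign probability $N_a/\widetilde N$ to each $a\ne a_0$, and $1-r/\widetilde N\ge N_{a_0}/N$ to $a_0$. The excess over $\mathcal E$ is at most $r\log(\widetilde N/N)\le1$. ∎

For a cell $s$ of a cutting, let $\mathcal E_s$ be the empirical cost of the symbols at its positions.

**Lemma B.2 (Cost of cutting).** *For every realization of a cutting,*

$$\sum_{s\text{ truncated}}\mathcal E_s\le K\log K,\qquad \sum_s\mathcal E_s\le-\log P(X^n)+K\log K.$$

*Proof.* Let $N(w)$ count the segments that begin with $w$. The cell $\triangleright w$ has at most $N(w)$ positions, and $N(wa)$ of them carry the symbol $a$. Each of these contributes at most $\log(N(w)/N(wa))$. These terms are nonnegative, and over all prefixes of one segment they telescope to at most $\log K$. This proves the first claim.

An intact cell $s$ is the true context at each of its positions. Hence $\mathcal E_s$ is at most the loss of $\theta_s$ on those positions, which proves the second claim. ∎

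### B.2 The description

Fix $T$ and $P\in\mathcal P(T)$. Put $\Lambda=\lceil(\log n)^{1/3}\rceil$ and $G=\lceil\log^3n\rceil$. Proposition 3.1(ii) gives a cutting $\mathsf C'$ with

$$\mathbb EK'=O(\Gamma\log^2n),\qquad \mathbb EM'=O(\Gamma/\log\log n).\tag{B.2}$$

Let $\mathsf F$ consist of the points of $\mathsf C'$ with ranks $1,G+1,2G+1,\dots$. This is a cutting, and $\mathbb E|\mathsf F|\le1+\mathbb EK'/G=O(\Gamma/\log n)$. Proposition 3.1(i) gives $\mathsf C\supseteq\mathsf F$ with

$$\mathbb EK=O(\Gamma/\log\log n),\qquad \mathbb EM=O(\Gamma\log^{1/3}n).\tag{B.3}$$

From now on, segments, histories, and cells refer to $\mathsf C$ unless stated otherwise. Each segment contains at most $G$ points of $\mathsf C'$.

Call a cell *shared* if it is also a cell of $\mathsf C'$. There are at most $M'$ shared cells. The others have the following property.

**Lemma B.3.** *Suppose position $t$ has an intact, unshared cell $s$. Then its $\mathsf C'$-cell is truncated, and its segment contains some $a\in\mathsf C'$ with $a\le t<a+|s|$.*

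*Proof.* An intact $\mathsf C'$-cell at $t$ would equal the true context $s$, and $s$ would be shared. So the last $a\in\mathsf C'$ with $a\le t$ satisfies $X_a^{t-1}\in T$. Since $s\notin T$ and $T$ is closed under suffixes, $t-a<|s|$. Finally, $s$ is intact, so the positions $t-|s|,\dots,t$ lie in one segment. ∎

We run the program of Section 3 on the segments of $\mathsf C$, in a uniformly random order, and choose the side information so that its groups are exactly the cells. A shared cell $s$ declares the length $|s|$. Answer bits are truthful. Each cell receives the distribution of Lemma B.1, with a most frequent symbol as $a_0$. Let $r_s$ be the number of positions in cell $s$ that carry any other symbol.

The grouping is correct by induction. Suppose the current cell $s$ has occurred before. Then the best match shares at least $|s|$ final symbols with the current history, so it lies in the same cell. Also, a position belongs to a cell $s'$ exactly when its score for that group is at least $|s'|$. Both automatic decisions in step 3 are therefore correct.

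An answer "do not join" opens a new cell, so there are at most $M$ such answers. An answer "join" is needed only when a member of an unshared cell scores strictly less than all earlier members. Call such a position a *record*, and let $Z$ be the number of records.

**Lemma B.4 (Few records).** *Given $X$, $\mathsf C$, and $\mathsf C'$, the mean of $Z$ over the random order is at most $4GM(2+\log n)$.*

*Proof.* All histories in a truncated cell are equal, so such a cell has no records. Fix an intact, unshared cell $s$.

Condition on the first segment in which $s$ occurs. This fixes $h^*$ and all scores. The other segments containing $s$ arrive in uniformly random order. The $i$th of them can contain a record only if its least score is strictly below those of the previous $i-1$. This has probability at most $1/i$. Hence at most $2+\log n$ segments contain a record of $s$, in expectation.

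It remains to show that one segment contains at most $4G$ records of $s$. By Lemma B.3, its positions with cell $s$ are covered by $2G$ intervals, each of diameter at most $|s|/2$. We claim that each interval contains at most two records.

Assume the interval has at least two positions with cell $s$. Then the least period $p$ of $s$ is at most $|s|/2$. For a history $h$ ending in $s$, let $e(h)$ be the length of its longest suffix with period $p$. For positions $t<t'$ of the cell in this interval, the two occurrences of $s$ overlap in at least $p$ symbols. Their union therefore has period $p$, and

$$e(h_{t'})=e(h_t)+t'-t.$$

All these periodic suffixes, including that of $h^*$, are suffixes of one left-infinite periodic word. Consequently

$$\operatorname{lcs}(h_t,h^*)\ge\min\{e(h_t),e(h^*)\},$$

with equality unless $e(h_t)=e(h^*)$. The scores in the interval thus form a nondecreasing sequence in which at most one term has been raised. Such a sequence has at most two strict running minima. ∎

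**Lemma B.5 (Few minority symbols).** *The sum $r$ of $r_s$ over unshared cells satisfies $\mathbb Er=O(\Gamma\log^3n)$.*

*Proof.* Every symbol counted by $r_s$ has frequency at most $1/2$ in its cell, so $r_s\log2\le\mathcal E_s$. Let $H$ be the set of positions whose $\mathsf C'$-cell is truncated. Lemmas B.2 and B.3 give

$$r\log2\le K\log K+\sum_{t\in H}\log\frac1{P(X_t\mid X^{t-1})}.$$

Membership of $t$ in $H$ is decided before $X_t$ is drawn. The mean of the last sum is therefore at most the mean loss on $H$ of any predictor based on the past and the coins.

Use a separate add-one estimator in each truncated $\mathsf C'$-cell. In each cell its loss exceeds the empirical cost by at most $A\log(n+1)$. By Lemma B.2, its total loss is at most $K'\log K'+AM'\log(n+1)$. Now apply (B.2) and (B.3). ∎

**Theorem B.6.** *If $|\mathcal S|\ge2$, then $\mathcal C_n(Q_n^*,T)=O(\ell_n\Gamma_n(T))$ for every $T$.*

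*Proof.* The probability $Q_n^*(X^n)$ is at least half the probability of the run just described. We add up the costs of that run, using (B.1) with $B=\log^4n$.

- The segments and their order cost $O(K\log n)$.
- The lengths and distributions of the shared cells cost $O(M'\log n)$.
- The other cells cost $O(M\log\log n+r/B)$, by Lemma B.1.
- The answer string is described by its length, its weight, and its rank among strings of that length and weight. This costs
$$O(\log n)+\log\binom{M+Z}{M}=O(\log n+M\log\log n+Z/B).$$
- The symbols cost at most $-\log P(X^n)+K\log K+M$, by Lemmas B.1 and B.2.

Hence, for every order of the segments,

$$\log\frac{P(X^n)}{Q_n^*(X^n)}\le O\Big((K+M')\log n+M\log\log n+\frac{Z+r}{\log^4n}\Big).$$

Take expectations. By (B.2) and (B.3), the first term is $O(\ell_n\Gamma)$. By (B.3) and Lemmas B.4 and B.5, the rest is $O(\Gamma\log^{1/3}n\,\log\log n)$, which is smaller. ∎

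## C The polynomial-time predictor

This appendix proves the second bound in (4.1) and the bound on running time.

**Theorem C.1.** *The conditionals of $Q_n^{\rm sp}$ are exactly computable in $\operatorname{poly}(n)$ bit operations. If $|\mathcal S|\ge2$, then $\mathcal C_n(Q_n^{\rm sp},T)=O(\Gamma_n(T)\log n)$ for every $T$.*

*Proof.* There are $W\le n^2(An)^A+n^3$ specialists. Context specialists keep positive weights, and one of them is awake at every time, so $\bar p_t$ is defined. Each weight is a product of at most $n$ rationals of $O(\log n)$ bits. All sums and roundings therefore take polynomial time.

By (3.2), one update multiplies the total weight by at most $(1-1/n)^{-1}$. The total weight thus never exceeds $4W$. Applying this bound to the final weight of specialist $i$ gives

$$\sum_{t:\ i\text{ awake}}\log\frac1{\pi_t(x_t)}\le\sum_{t:\ i\text{ awake}}\log\frac1{p_{i,t}(x_t)}+\log(4W).\tag{C.1}$$

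Fix $P\in\mathcal P(T)$ and a realization of any cutting. We cover $[n]$ by three sets. Overlaps are harmless because losses are nonnegative.

*Intact cells.* For each intact cell $s$, some context specialist predicts $\langle\theta_s\rangle$ exactly at the times when the true context is $s$. These sets of times are disjoint. By (C.1) and (3.2), the loss on their union is at most

$$-\log P(x^n)+\log4+M\log(4W).$$

*Repeated prefixes.* In each segment, take the longest prefix that is also a prefix of an earlier segment. If it is nonempty, a copy specialist predicts it without loss. By (C.1), these prefixes cost at most $K\log(4W)$ in total.

*Remaining positions.* Such a position has a truncated cell $\triangleright w$ and carries a symbol $a$, where no earlier segment begins with $wa$. Each pair $(w,a)$ arises at most once. There are therefore at most $AM$ such positions, and each costs at most $\log(An)$ by (3.2).

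Altogether,

$$\log\frac{P(x^n)}{Q_n^{\rm sp}(x^n)}\le O\big((K+M)\log n\big).$$

Take expectations for the cutting of Proposition 3.1(i) with $\Lambda=2$ and $\mathsf F=\{1\}$. ∎

## D The lower bound

This appendix analyzes the trees (4.2). The set $\mathcal S$ is arbitrary. Recall that $L^2\le n<4L^2$.

**Lemma D.1 (Known tree).** *For every $\sigma$, we have $\mathfrak C_n(T_\sigma)=O(L\log\log n)$.*

*Proof.* For a context $s$, let $j_s$ be its number of trailing zeros. The comb contributes at most $A$ contexts for each value of $j_s$. The attached paths contribute $O(Lh)$ more, all with $j_s>L$.

Given $x^n$, let $r_s$ count the nonzero symbols emitted in context $s$, and call $s$ *active* if $r_s>0$. Distinct nonzero symbols end disjoint runs of zeros, so

$$\sum_s(j_s+1)r_s\le n.\tag{D.1}$$

In particular, at most $A(L+1)+n/L=O(L)$ contexts are active.

Encode the active set using the product law that includes $s$ with probability $p_s=e^{-j_s/L}/(2h)$. Since $\sum_sp_s=O(L)$, the cost is at most

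$$\sum_{s\text{ active}}\Big(\log(2h)+\frac{j_s}L\Big)+2\sum_sp_s=O(L\log h).$$

An inactive context predicts $0$ with certainty. For an active context, use Lemma B.1 with $a_0=0$. Applying (B.1) with $B=\max\{1,L/(j_s+1)\}$, and then (D.1), gives

$$\sum_{s\text{ active}}\log(2+r_s)\le O(L)+A\sum_{j<L}\log\frac L{j+1}+\frac nL=O(L).$$

The distributions therefore cost $O(L\log\log n)$. The loss on the symbols exceeds $-\log P(x^n)$ by at most one per active context, for every $P\in\mathcal P(T_\sigma)$. Mixing over the descriptions gives an assignment with the claimed redundancy. ∎

Define a binary source $P_\sigma$ as follows. Its first symbol is $1$. After each $1$, the next gap has length $1$ or $2$ with probability $(1-1/h)/2$ each, and is *long* with probability $1/h$. A long gap consists of $j$ zeros and then a $1$. If the preceding $h$ gaps exist, are short, and form the pattern $u$, then $j=\sigma^{-1}(u)$. Otherwise $j=2L+1$.

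This source belongs to $\mathcal P(T_\sigma)$. After the first symbol, let $j$ be the number of trailing zeros of the past. For $j\le1$, the next-symbol law depends only on $j$. For $j\ge2$, the next symbol is $1$ exactly when $j=2L+1$, or when $L<j\le2L$ and the past ends in $U(\sigma(j))0^j$. The context determines both $j$ and this event.

**Lemma D.2 (Unknown tree).** *If $\sigma$ is uniform and $X\sim P_\sigma$, then $I(\sigma;X^n)=\Omega(L\log L)$.*

*Proof.* A *cycle* is a run of short gaps followed by one long gap. Consider the first $L/8$ cycles. Their long gaps occupy at most $(L/8)(2L+2)\le n/2$ positions. Their short gaps occupy $O(hL)=o(n)$ positions in expectation. So all of these cycles end by time $n$ with probability $1-o(1)$.

A cycle has at least $h$ short gaps with probability $(1-1/h)^h\ge1/4$. In that case its last $h$ short gaps form a uniform pattern, independent of the patterns of earlier cycles. This pattern is new with probability at least $7/8$.

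Let $D_0$ be the number of distinct patterns in those of the first $L/8$ cycles that end by time $n$. For large $n$,

$$\mathbb ED_0\ge\big(\tfrac7{32}-o(1)\big)\frac L8\ge\frac L{40}.$$

The sample reveals $D_0$ values of $\sigma^{-1}$, so at most $(L-D_0)!$ bijections remain possible. Hence

$$I(\sigma;X^n)\ge\mathbb E\log\frac{L!}{(L-D_0)!}\ge\frac L{40}\log\frac{7L}8.\qquad∎$$

*Proof of Theorem 2.3.* For every $Q$, we have $\mathbb E_\sigma D(P_\sigma^n\|Q)\ge I(\sigma;X^n)$. Some $\sigma$ attains at least this average, and Lemmas D.1 and D.2 give (2.3).

For the second claim, put $L_i=2^{2^i}$ and $n_i=L_i^2=L_{i+1}$. For each large $i$, choose a bijection $\sigma_i$ that is hard for $Q_{n_i}$ in the sense above. Let $T$ be the union of the trees $T_{\sigma_i}$. Then $P_{\sigma_i}\in\mathcal P(T)$, so the lower bound holds at every $n_i$.

At horizon $n_i$, the words added at later scales are longer than $n_i$ and change no context. The earlier scales add $O(\sqrt{L_i}\log L_i)$ contexts, and each of these can be given its own distribution at cost $O(\log n_i)$. The bound of Lemma D.1 therefore holds for $T$ at every $n_i$. ∎

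## E Fixed-time prediction

This appendix adapts the two reductions of [10, 11] to tree classes and completes the proof of the main theorem.

**Lemma E.1 (Suffix averaging).** *For every full-support $Q$ on $\mathcal A^{n+1}$, the predictor (4.3) satisfies*

$$\mathcal R_n(q_Q,T)\le\frac{\mathcal C_{n+1}(Q,T)}{n+1}.$$

*Proof.* Let $P\in\mathcal P^{\rm st}(T)$. By convexity of KL divergence in each argument, the risk is at most

$$\frac1{n+1}\sum_{t=0}^n\mathbb E\,D\big(P(\cdot\mid X_{-\infty}^n)\,\big\|\,Q(\cdot\mid X_{n-t+1}^n)\big).$$

Shift the $t$th term by $n-t$ steps. By stationarity and the chain rule, the sum equals

$$\mathbb E\,D\big(P(X^{n+1}\in\cdot\mid X_{-\infty}^0)\,\big\|\,Q\big).$$

For almost every past, the conditional law here belongs to $\mathcal P(T)$, since the contexts beginning with $\triangleright$ absorb its dependence on that past. ∎

**Lemma E.2 (Lazy state).** *Let $\star\in\mathcal S$, and let $\xi$ be a random index with finitely many values. Suppose $Y\sim P_\xi\in\mathcal P(T_\xi)$ never contains $\star$. Then every predictor $q$ satisfies*

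$$\max_\xi\mathcal R_n(q,T_\xi)\ge\frac{I(\xi;Y^n)-\log A}{4en}.$$

*Proof.* Run a stationary two-state Markov chain, independent of $\xi$, that switches state with probability $1/n$. Emit $\star$ in one state. Fill each run of the other state with the beginning of a fresh copy of $Y$.

The resulting process $X$ lies in $\mathcal P^{\rm st}(T_\xi)$. Indeed, its context determines whether the last symbol was $\star$, and a context $\star w$ plays the role that $\triangleright w$ plays for $P_\xi$.

For $1\le t<n$, let $E_t$ be the event that $X^n$ consists of $n-t$ copies of $\star$ followed by $t$ other symbols. These events are disjoint and independent of $\xi$, and

$$\mathbb P(E_t)=\frac1{2n}\Big(1-\frac1n\Big)^{n-2}\ge\frac1{2en}.$$

Given $E_t$, the Bayes risk is $(1-1/n)\,I(\xi;Y_{t+1}\mid Y^t)$. Sum over $t$, apply the chain rule, and use $I(\xi;Y_1)\le\log A$. The maximum risk is at least the Bayes risk. ∎

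*Proof of Theorem 2.2.* For cumulative risk, the upper bounds follow from Theorems B.6 and C.1 together with (3.1). The lower bound is Theorem 2.3.

Now suppose $|\mathcal S|\ge3$, and choose $\star\in\mathcal S\setminus\{\flat,\sharp\}$. Apply Lemma E.2 to priors on $\mathcal P^\circ(T)$. Since $\Gamma_n(T)\ge c\log n$, this gives

$$\mathfrak R_n(T)=\Omega(\Gamma_n(T)/n)$$

uniformly in $T$. Also $\Gamma_{n+1}(T)\le\Gamma_n(T)+\log A$. Lemma E.1 and (4.1) then show that the suffix averages of $Q_{n+1}^*$ and $Q_{n+1}^{\rm sp}$ have risks $O(\ell_n\mathfrak R_n(T))$ and $O(\mathfrak R_n(T)\log n)$, respectively. The second predictor needs $n+1$ runs of the algorithm in Theorem C.1, so it takes polynomial time.

Finally, Lemmas D.2 and E.2 show that every $q$ has $\mathcal R_n(q,T_\sigma)=\Omega(\log n/\sqrt n)$ for some $\sigma$. Extend the assignment of Lemma D.1 by one uniform symbol and mix it equally with the uniform law. Lemma E.1 then gives $\mathfrak R_n(T_\sigma)=O(\log\log n/\sqrt n)$ for every $\sigma$. The ratio is $\Omega(\ell_n)$, which proves (2.2). ∎
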